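# Real and complex saddle points of the Ising model on random surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the Itzykson–Zuber determinant of the two-matrix model is replaced by its diagonal term, the eigenvalue integral acquires a multitude of saddle points, which are normally discarded. We ask what they compute. For polynomial potentials and bounded eigenvalues, we prove that a large $N$ saddle point solves the planar loop equations whenever all its spacings are much larger than $1/N$, and that for real potentials a real saddle point never does. For the cubic Ising ferromagnet, all saddle points in the convex well of the potential are real; at weak coupling there are exactly $N!$ of them, and we find their limits. For the antiferromagnet we construct an infinite-dimensional family of complex solutions of the large $N$ saddle point equations, all of which reproduce the planar solution. The construction works in any magnetic field at weak coupling. It works in the whole domain of convergence of the planar series if the field vanishes or the weight of aligned neighbours is at least $1/3$.

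## 1. Introduction

Large $N$ matrix integrals count planar lattices, and with two matrices these lattices carry Ising spins [2,3,4]. We write the model as

$$Z=\iint dA\,dB\;e^{\frac Nt\operatorname{tr}[V(A)+W(B)-AB]},\qquad V(a)=\frac\gamma2a^2+\frac\alpha3a^3,\quad W(b)=\frac\gamma2b^2+\frac\beta3b^3. \tag{1.1}$$

Here $A,B$ are $N\times N$ hermitean matrices, $\gamma>0$, $\gamma\ne1$, and $t=\operatorname{sgn}(1-\gamma)$. The integral is understood as a power series in $\alpha,\beta$. An edge between aligned spins has relative weight $\gamma$, so the model is ferromagnetic for $\gamma>1$ and antiferromagnetic for $\gamma<1$. The ratio $\alpha/\beta$ encodes the magnetic field. *Weak coupling* will mean that $\epsilon=\max(|\alpha|,|\beta|)$ is small at fixed $\gamma$.

The angular integration produces a determinant, which by symmetry may be replaced by its diagonal term:

$$Z\propto\int\prod_i da_i\,db_i\;\Delta(a)\Delta(b)\;e^{\frac Nt\sum_i[V(a_i)+W(b_i)-a_ib_i]}, \tag{1.2}$$

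with $\Delta$ the Vandermonde determinant. The saddle point equations are

$$b_i=V'(a_i)+\frac tN\sum_{j\ne i}\frac1{a_i-a_j},\qquad a_i=W'(b_i)+\frac tN\sum_{j\ne i}\frac1{b_i-b_j}. \tag{1.3}$$

Zinn-Justin [1] observes that every relative ordering of the eigenvalues has its own saddle point, which gives $N!$ of them and a continuum in the limit. He therefore sets (1.2) aside, keeps the determinant, and obtains a polynomial equation for the resolvents from a functional inversion relation.

The saddle point method with the determinant has since been justified for a class of convergent models [5], and the model is well understood by other methods [6,7,8]. As far as we know, however, equations (1.3) have been analysed only on the slice $b_i=\bar a_i$, which for real couplings requires zero field. There (1.2) is the normal matrix model, and the eigenvalues fill a planar droplet [9,10,11]. Our question is: *what do the discarded saddle points compute, and is the planar solution among them?*

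The observables are the disk amplitudes $\tau_{kl}=\lim\langle\frac1N\operatorname{tr}A^kB^l\rangle$, whose boundary has one arc of each spin. If $V'(a)=\sum V_na^n$ and $W'(b)=\sum W_nb^n$, they obey $\tau_{00}=1$ and the planar loop equations [7]

$$\begin{aligned}\tau_{k,l+1}&=\sum_nV_n\,\tau_{k+n,l}+t\sum_{i+j=k-1}\tau_{i0}\,\tau_{jl},\\ \tau_{k+1,l}&=\sum_nW_n\,\tau_{k,l+n}+t\sum_{i+j=l-1}\tau_{0i}\,\tau_{kj}.\end{aligned} \tag{1.4}$$

Consider $N$ points $(a_i,b_i)\in\mathbb C^2$. Let $d>0$ be the smallest of the distances $|a_i-a_j|$ and $|b_i-b_j|$, and let $\delta$ be the largest error in the equations (1.3). A *large $N$ saddle point* is a uniformly bounded sequence of such configurations, with $N\to\infty$ and $\delta\to0$, whose empirical measures converge weakly to a measure $\rho$ on $\mathbb C^2$. We call it *exact* if $\delta=0$, *real* if $\rho$ is carried by $\mathbb R^2$, and *spread* if $Nd\to\infty$.

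We define the amplitudes of $\rho$ by

$$H(x,y)=\exp\left(t\int\frac{d\rho(a,b)}{(x-a)(y-b)}\right)=1+t\sum_{k,l\ge0}\frac{\tau_{kl}(\rho)}{x^{k+1}y^{l+1}}. \tag{1.5}$$

In particular $\tau_{k0}(\rho)=\int a^kd\rho$ and $\tau_{0l}(\rho)=\int b^ld\rho$. On the slice $b=\bar a$, $1/H$ is the exponential transform of a planar domain [12]. A related finite $N$ formula for the mixed correlator appears in [13].

We prove three statements.

**(A)** *Let $V,W$ be arbitrary polynomials and $t=\pm1$. The amplitudes of every spread large $N$ saddle point satisfy (1.4). If $V$ is real, the moments $\int a^kd\rho$, $\int b^ld\rho$ of a real large $N$ saddle point are never the $\tau_{k0},\tau_{0l}$ of a solution of (1.4).*

**(B)** *In the model (1.1), let $\gamma>1$ and $\alpha,\beta\in\mathbb R$. Call the well the set of $(a,b)\in\mathbb C^2$ at whose real part $V(a)+W(b)-ab$ has positive definite Hessian. Every large $N$ saddle point whose limit is carried by the well is real, and so fails to give the planar solution. If $\epsilon\le(\gamma-1)^{3/2}/16$, equations (1.3) have exactly $N!$ solutions in the well up to relabelling, and their limits are given by the variational problem (3.3).*

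**(C)** *In the model (1.1), let $0<\gamma<1$, and let $\alpha,\beta>0$ lie in the interior of the domain of convergence of the planar series. Suppose that $\gamma\ge1/3$, or that $\alpha=\beta$, or that the coupling is weak. Then there are spread large $N$ saddle points, with an infinite-dimensional family of limits $\rho$, all of whose amplitudes are the planar ones. If $\alpha=\beta$, one of them can be taken exact.*

In nonzero field the configurations in (C) solve (1.3) up to an error that tends uniformly to zero; we do not prove that they can be made exact. We also leave open the ferromagnet outside the well, and the antiferromagnet with $\gamma<1/3$ in a field at strong coupling.

Section 2 treats general potentials. Sections 3 and 4 treat the ferromagnet and the antiferromagnet, and section 5 concludes.

## 2. The saddle point equations for general potentials

Fix a large $N$ saddle point with $|a_i|,|b_i|\le L$, where $L\ge1$.

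We begin with the real case. Multiply the first equation of (1.3) by $g(a_i)$, for a polynomial $g$, then sum over $i$ and symmetrize. In the limit, with $e=b-V'(a)$,

$$\int g(a)\,e\,d\rho=\frac t2\iint\frac{g(a)-g(a')}{a-a'}\,d\rho\,d\rho'. \tag{2.1}$$

Taking $g=V'$ gives

$$\int b^2d\rho=\int V'(a)^2d\rho+t\iint\frac{V'(a)-V'(a')}{a-a'}\,d\rho\,d\rho'+\int e^2d\rho. \tag{2.2}$$

Suppose that a solution of (1.4) has $\tau_{k0}=\int a^kd\rho$ and $\tau_{0l}=\int b^ld\rho$. The first line of (1.4) gives $\tau_{02}=\sum V_n\tau_{n1}$, and also expresses each $\tau_{n1}$ through the $\tau_{k0}$. The result is (2.2) without its last term. Hence $\int e^2d\rho=0$.

If $V$ and $\rho$ are real, this forces $e=0$ almost everywhere. But (2.1) with $g(a)=a$ gives $\int ae\,d\rho=t/2$. This contradiction proves the second half of (A).

Now let the saddle point be spread, and take $N$ so large that $Nd\ge8$. Put

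$$\omega_N(x)=\frac1N\sum_j\frac1{x-a_j},\qquad h_i(x)=\omega_N(x)-\frac1{N(x-a_i)}.$$

By (1.3), $|h_i(a_i)|\le K$ with $K$ independent of $i$ and $N$. We first show that $h_i$ varies slowly on the scale $1/N$.

Let $M$ be the maximum of $|\omega_N|$ outside the open discs $|x-a_i|<d/8$. The circle $|x-a_i|=d/2$ lies in that region, so $|h_i|\le M+1$ on it. The Schwarz lemma gives

$$|h_i(x)-h_i(a_i)|\le2(M+K+1)\frac{|x-a_i|}{d}\qquad\text{for }|x-a_i|\le d/2. \tag{2.3}$$

By the maximum principle, $M$ is attained on one of the circles $|x-a_i|=d/8$. There (2.3) yields $M\le1+K+\frac14(M+K+1)$, so $M$ is bounded independently of $N$.

On the circle $|x-a_i|=1/N$ we therefore have, uniformly in $i$,

$$V'(x)+t\,\omega_N(x)=b_i+\frac t{N(x-a_i)}+O\Big(\delta+\frac1{Nd}\Big).$$

Raise this to the power $l+1$, multiply by $x^k$, and integrate over the $N$ circles, whose total length is $2\pi$. This gives

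$$\frac1{2\pi i}\oint_{|x|=2L}x^k\big(V'(x)+t\,\omega_N(x)\big)^{l+1}dx=\frac{(l+1)t}N\sum_ia_i^kb_i^l+O\Big(\delta+\frac1{Nd}\Big). \tag{2.4}$$

Introduce the limiting resolvents $\omega_A(x)=\int d\rho/(x-a)$ and $\omega_B(y)=\int d\rho/(y-b)$, and set

$$b(x)=V'(x)+t\,\omega_A(x),\qquad a(y)=W'(y)+t\,\omega_B(y).$$

Work with formal series in $1/y$ whose coefficients are Laurent series in $1/x$. The limit of (2.4) says that the negative powers of $x$ in

$$\log\Big(1-\frac{b(x)}y\Big)=-\sum_{l\ge0}\frac{b(x)^{l+1}}{(l+1)\,y^{l+1}}$$

add up to $-\log H$. We exponentiate, and repeat the argument with $a$ and $b$ exchanged:

$$\begin{aligned}&(y-b(x))\,H(x,y)\ \text{ contains no negative power of }x,\\&(x-a(y))\,H(x,y)\ \text{ contains no negative power of }y.\end{aligned} \tag{2.5}$$

The vanishing of the coefficient of $x^{-k-1}y^{-l-1}$ in these two series is exactly (1.4). This completes the proof of (A).

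The condition $Nd\to\infty$ cannot be relaxed to $\liminf Nd>0$. For $\alpha=\beta=0$, take $a_i=b_i$ to be the zeros of the Hermite polynomial $H_N$ divided by $\sqrt{N|1-\gamma|}$. This is an exact real saddle point, and by Sturm comparison its spacings are at least a constant times $1/N$.

The algebraic curve follows at once. By (2.5), the product

$$E(x,y)=(y-b(x))(x-a(y))\,H(x,y)$$

is a polynomial, and $E(x,b(x))=E(a(y),y)=0$. For the cubic potentials, collecting the nonnegative powers gives

$$E=(y-V'(x))(x-W'(y))+t\alpha\beta\,xy+c_1x+c_2y+c_3 \tag{2.6}$$

with three constants $c_1,c_2,c_3$. For $t=-1$, after changing the signs of $x$ and $y$, this is Eq. (3.2) of [1].

Finally we check that at weak coupling (1.4) singles out the planar solution of (1.1), by the standard contraction argument [14]. Solve the pair (1.4) for $\tau_{k+1,l}$, and for $k=0$ also for $\tau_{0,l+1}$. With $\tau_{00}=1$, this gives a fixed point equation $\tau=T\tau$. It has only one solution in formal power series in $\alpha,\beta$, by induction on the order and then on $k+l$.

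In the norm $\|\tau\|=\sum_n\zeta^n\max_{k+l=n}|\tau_{kl}|$ we have

$$\|T\tau\|\le1+\frac{\epsilon\zeta^{-1}\|\tau\|+\zeta^2\|\tau\|^2}{|1-\gamma|},$$

together with the corresponding Lipschitz bound. If $\zeta^2\le|1-\gamma|/16$ and $\epsilon\le\zeta|1-\gamma|/4$, then $T$ is a contraction of the ball $\|\tau\|\le2$. Its fixed point is holomorphic in $\alpha,\beta$, so it is the sum of the planar series.

Cauchy's estimate applied to (1.5) gives $|\tau_{kl}(\rho)|\le3(2L)^{k+l+2}$. Since $\tau_{00}(\rho)=1$, the amplitudes lie in that ball when $\zeta$ is small. Thus, *for $\epsilon$ small in terms of $\gamma$ and $L$, every spread large $N$ saddle point bounded by $L$ has the planar amplitudes.* It remains to see whether there are any.

## 3. The ferromagnet ($\gamma>1$)

Here $t=-1$. Write $f(a,b)=V(a)+W(b)-ab$. Since $V$ is cubic and real, $\operatorname{Im}V'(a)=V''(\operatorname{Re}a)\operatorname{Im}a$, and likewise for $W$.

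Multiply the imaginary parts of (1.3) by $\operatorname{Im}a_i$ and $\operatorname{Im}b_i$ respectively, and sum:

$$\begin{aligned}&\frac1N\sum_i\Big[V''(\operatorname{Re}a_i)(\operatorname{Im}a_i)^2+W''(\operatorname{Re}b_i)(\operatorname{Im}b_i)^2-2\operatorname{Im}a_i\operatorname{Im}b_i\Big]\\&\qquad=-\frac1{N^2}\sum_{i<j}\left[\frac{(\operatorname{Im}(a_i-a_j))^2}{|a_i-a_j|^2}+\frac{(\operatorname{Im}(b_i-b_j))^2}{|b_i-b_j|^2}\right]+O(\delta).\end{aligned} \tag{3.1}$$

In the well, the bracket on the left is a positive definite form in the imaginary parts. Every exact solution in the well is therefore real. For a large $N$ saddle point, the integral of this bracket against $\rho$ is at most zero. So if $\rho$ is carried by the well it is real, and by (A) its moments are wrong.

The real solutions of (1.3) are the critical points of

$$S_N=\frac1N\sum_if(a_i,b_i)-\frac1{N^2}\log|\Delta(a)\Delta(b)|.$$

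The real points of the well form a convex set. On it, $S_N$ is strictly convex once the orderings of the $a_i$ and of the $b_i$ are fixed. So there is at most one solution for each pair of orderings, as in the classical argument of Stieltjes (see [15]).

For existence we need a bound that is uniform in $N$ and in the orderings. Put $c=(\gamma-1)/2$ and $L_0=\sqrt{8/c}$. If $\epsilon\le(\gamma-1)^{3/2}/16$, then $V'',W''\ge1+c$ on $[-L_0,L_0]$. Modify $V,W$ outside this interval so that the same bound holds on $\mathbb R$. For each pair of orderings, $S_N$ is then strictly convex and tends to $+\infty$ at collisions and at infinity. It thus has exactly one critical point.

Let $T_k=\frac1N\sum(a_i^{2k}+b_i^{2k})$ at this point. Multiply the equations by $a_i^{2k-1}$ and $b_i^{2k-1}$ and sum. We use $xV'(x),\,xW'(x)\ge(1+c)x^2$ and the elementary inequalities

$$x^{2k-1}y+y^{2k-1}x\le x^{2k}+y^{2k},\qquad\frac{x^{2k-1}-y^{2k-1}}{x-y}\le2\sum_{m+n=k-1}x^{2m}y^{2n}.$$

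They give

$$c\,T_k\le\sum_{m+n=k-1}T_mT_n,\qquad T_0=2. \tag{3.2}$$

Comparison with the Catalan recursion yields $T_k\le2(8/c)^k$. Letting $k\to\infty$ at fixed $N$, we get $|a_i|,|b_i|\le L_0$. The modification of the potentials is therefore not felt, and there are exactly $N!$ solutions in the well up to relabelling.

We now find their limits. Label the eigenvalues so that $a_1<\dots<a_N$, and let $\sigma(i)$ be the rank of $b_i$. Let $I_i=(\frac{i-1}N,\frac iN]$, and let $\Pi_\sigma$ be the measure of density $N$ on $\bigcup_iI_i\times I_{\sigma(i)}$. The weak limits of such measures as $N\to\infty$ are exactly the *permutons*, that is, the probability measures on $[0,1]^2$ with uniform marginals [16].

For a permuton $\Pi$ and nondecreasing functions $\mathbf a,\mathbf b:[0,1]\to[-L_0,L_0]$, define

$$S_\Pi=\int f(\mathbf a(s),\mathbf b(s'))\,d\Pi(s,s')-\iint_{s<s'}\log\big[(\mathbf a(s')-\mathbf a(s))(\mathbf b(s')-\mathbf b(s))\big]\,ds\,ds'. \tag{3.3}$$

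This functional is strictly convex where it is finite, so it has at most one minimizer up to null sets.

Suppose that $\Pi_\sigma\to\Pi$, and regard the ordered eigenvalues as step functions. By Helly's theorem, any subsequence has a further subsequence along which they converge almost everywhere, and hence in $L^2$, to a pair $(\mathbf a,\mathbf b)$. The first term of $S_N$ converges to that of (3.3): since all marginals are uniform, one may approximate $\mathbf a,\mathbf b$ in $L^2$ by continuous functions. Fatou's lemma applies to the second term. Hence $S_\Pi(\mathbf a,\mathbf b)\le\liminf S_N$.

Conversely, take any pair for which $S_\Pi$ is finite, and use its averages over the intervals $I_i$ as a trial configuration. By Jensen's inequality on each $I_i\times I_j$, $\limsup S_N$ is at most the value of $S_\Pi$ at that pair. So $(\mathbf a,\mathbf b)$ is the minimizer. Therefore *if $\Pi_\sigma\to\Pi$, the saddle points converge to the image of $\Pi$ under the unique minimizer of (3.3).*

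There is indeed a continuum of limits. Interpolate linearly between the diagonal and the antidiagonal permutons. The minimum of $S_\Pi$ varies continuously, and by the rearrangement inequality its two end values differ. This minimum is determined by $\rho$, so $\rho$ takes a continuum of values.

## 4. The antiferromagnet ($\gamma<1$)

Here $t=1$ and $\alpha,\beta>0$. We shall spread the eigenvalues over a disc in $\mathbb C^2$ whose boundary lies on the spectral curve.

*The boundary.* We use the well-known rational parametrization of the curve [17,7], and derive the properties we need. Let $t$ vary in $(0,1]$ for the moment, and consider

$$R=t+\xi\eta R+2\alpha\beta R^2,\qquad u=\gamma v+\beta(v^2+2\xi R),\qquad v=\gamma u+\alpha(u^2+2\eta R), \tag{4.1}$$

where $\xi=\gamma+2\alpha u$ and $\eta=\gamma+2\beta v$. Since $\gamma<1$, these equations define $R,u,v$ as power series in $\alpha,\beta$ with nonnegative coefficients.

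Let $\mathcal D$ be the set of positive $(\alpha,\beta)$ interior to their domain of convergence at $t=1$. We show below that it is also the domain of the planar series. Changing $t$ amounts to rescaling $\alpha,\beta$ by $\sqrt t$, so on $\mathcal D$ the series are analytic in $t\in(0,1]$.

For $r>0$ and $r'=R/r$, put

$$\hat a(w)=rw+u+\frac{\eta r'}w+\frac{\beta r'^2}{w^2},\qquad\hat b(w)=\frac{r'}w+v+\xi rw+\alpha r^2w^2. \tag{4.2}$$

The first equation of (4.1) says that $\frac1{2\pi i}\oint\hat b\,d\hat a=t$. Together with the other two, it gives

$$\hat b=V'(\hat a)+\frac t{\hat a}+O(w^{-2})\quad(w\to\infty),\qquad\hat a=W'(\hat b)+\frac t{\hat b}+O(w^2)\quad(w\to0). \tag{4.3}$$

It follows that, at fixed $r$,

$$w\,(\partial_w\hat a\,\partial_t\hat b-\partial_w\hat b\,\partial_t\hat a)=1. \tag{4.4}$$

Indeed the left side is a Laurent polynomial which, by (4.3), is bounded at $0$ and tends to $1$ at infinity.

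Set

$$\lambda=\frac{\eta r'}r,\qquad\mu=\frac{2\beta r'^2}r,\qquad\lambda'=\frac{\xi r}{r'},\qquad\mu'=\frac{2\alpha r^2}{r'}.$$

As $r$ increases, $\lambda+\mu$ decreases and equals $1$ at some $r_-$, while $\lambda'+\mu'$ increases and equals $1$ at some $r_+$. As $t\to0$ we have $r_-^2/R\to\gamma$ and $r_+^2/R\to1/\gamma$, so $r_-<r_+$ for small $t$.

If $r_-=r_+$ at some $t$, then for that value of $r$ both $\partial_w\hat a$ and $\partial_w\hat b$ vanish at $w=1$, contradicting (4.4). So $r_-<r_+$ also at $t=1$, which we fix from now on.

*The filling.* Suppose that $(a,b)$ is a smooth map from the closed unit disc to $\mathbb C^2$ with the following properties:

1. It equals $(\hat a,\hat b)$ on $|w|=1$.
2. The maps $a$ and $\bar b$ are orientation-preserving embeddings.
3. The form $d\rho=\frac1{2\pi i}\,db\wedge da$ is real and strictly positive.

We identify $\rho$ with its image in $\mathbb C^2$. By Stokes' theorem,

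$$\int a^kb^l\,d\rho=\frac1{2\pi i\,(l+1)}\oint\hat a^k\,\hat b^{\,l+1}\,d\hat a. \tag{4.5}$$

In particular $\rho$ is a probability measure.

Regard $b$ as a function of $a$ on the image $D$ of the disc. At an interior point $x$ of $D$, the Cauchy–Pompeiu formula reads

$$b\big|_{a=x}=\frac1{2\pi i}\oint_{|w|=1}\frac{\hat b\,d\hat a}{\hat a-x}+\int\frac{d\rho}{x-a}.$$

The function $\hat a-x$ winds once around $0$ on the unit circle, and also on a large circle, so it has no zero in between. We may thus push the contour to infinity, where (4.3) evaluates it to $V'(x)$.

The same argument applies with $a,b$ exchanged and $w$ replaced by $\bar w$. By continuity, we obtain on the whole closed disc

$$b=V'(a)+\int\frac{d\rho(a',b')}{a-a'},\qquad a=W'(b)+\int\frac{d\rho(a',b')}{b-b'}. \tag{4.6}$$

These are the continuum saddle point equations. To discretize them, note that $\rho$ has bounded density on the disc. We can therefore choose $N$ points of a square lattice, of mesh proportional to $N^{-1/2}$, whose empirical measure tends to $\rho$. The maps $a,b$ are bi-Lipschitz, so $d\ge\text{const}\cdot N^{-1/2}$.

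By this separation, the terms of (1.3) at distance less than $\kappa$ contribute $O(\kappa)$, uniformly in $i$ and $N$. The same holds for the integrals in (4.6). With a continuous cutoff, the remaining terms converge uniformly. Hence $\delta\to0$, and $\rho$ is the limit of a spread large $N$ saddle point.

One filling gives infinitely many. Let $\psi$ be a smooth real function, supported inside $D$ and small in $C^2$. Replacing $b$ by $b+2\,\partial\psi/\partial a$ preserves properties 1–3, and adds $\nabla^2\psi/2\pi$ to the density in the $a$-plane. The moments (4.5) do not change.

*Explicit discs.* The ratio $\mu/(1-\lambda)$ equals $1$ at $r_-$ and is less than $1$ on $(r_-,r_+]$. The ratio $\mu'/(1-\lambda')$ behaves in the opposite way. So for some $r\in(r_-,r_+)$,

$$\frac\mu{1-\lambda}=\frac{\mu'}{1-\lambda'}=s<1.$$

With this $r$, and with $w=p+iq$, define

$$\begin{aligned}a&=u+r\,\big[(1+\lambda)p+\mu(p^2-\tfrac12)+i(1-\lambda)\,q(1-sp)\big],\\ b&=v+r'\big[(1+\lambda')p+\mu'(p^2-\tfrac12)-i(1-\lambda')\,q(1-sp)\big].\end{aligned} \tag{4.7}$$

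Setting $p=\cos\theta$ and $q=\sin\theta$ gives back (4.2), so property 1 holds. The two real parts depend only on $p$, and the two imaginary parts are proportional. This makes $d\rho$ real:

$$d\rho=\frac R{2\pi}(1-sp)\Big[(1-\lambda')(1+\lambda+2\mu p)+(1-\lambda)(1+\lambda'+2\mu'p)\Big]\,dp\,dq. \tag{4.8}$$

The imaginary parts of $a$ and $\bar b$ increase with $q$. Properties 2 and 3 therefore hold as soon as both real parts have positive derivative on $[-1,1]$, that is, when $2\mu<1+\lambda$ and $2\mu'<1+\lambda'$.

Suppose that the second inequality fails; the first is treated symmetrically. Since $\mu'<1-\lambda'$, we get $\lambda'<1/3$. Then

$$\frac{4\alpha^2R}{\xi^3}=\frac{\mu'^2}{\lambda'^3}\ge\frac{(1+\lambda')^2}{4\lambda'^3}>12. \tag{4.9}$$

This is impossible at weak coupling, because $\xi\ge\gamma$.

It is also impossible anywhere in $\mathcal D$ when $\gamma\ge1/3$. Indeed (4.1) gives $u\ge\gamma v\ge2\gamma^2\alpha R$, so (4.9) would imply

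$$\xi\ge\gamma+4\gamma^2\alpha^2R>\tfrac13+\tfrac43\xi^3.$$

This contradicts $4\xi^3-3\xi+1=(2\xi-1)^2(\xi+1)\ge0$.

If $\alpha=\beta$, then $r_-r_+=R$, so we may take $r=r'=\sqrt R$ and have $\lambda+\mu<1$. In this case we use

$$a=u+r\big(w+\lambda\bar w+\tfrac\mu2\bar w^2\big),\qquad b=\bar a. \tag{4.10}$$

The antiholomorphic part of the bracket has Lipschitz constant at most $\lambda+\mu<1$, so properties 1–3 hold for every $\gamma<1$. This is the known droplet [9,11], with $d\rho=d^2a/\pi$.

*The amplitudes.* By (4.5) and (1.5), the $\tau_{kl}(\rho)$ are polynomials in $R,u,v,\alpha,\beta,\gamma$; rescaling $w$ shows that they do not depend on $r$. They are therefore power series in $\alpha,\beta$ that converge on $\mathcal D$. By (A) they satisfy (1.4) for all small positive $\alpha,\beta$, and hence as formal series. The formal solution is unique, so they are the planar series.

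Moreover, (4.4) gives $\partial_t\,\frac1{2\pi i}\oint\hat a\hat b\,d\hat a=u$, whence $\tau_{10}=\int_0^1u\,dt$. The coefficients of order $n$ in $\tau_{10}$ and in $u$ thus differ only by the factor $(n+3)/2$. By (4.1), $u$ dominates $\gamma v$ and $2\gamma\beta R$ coefficientwise. So $\mathcal D$ is the positive part of the open domain of convergence of the planar series.

*Exact solutions in zero field.* This last step is standard potential theory. Take the disc (4.10), and put

$$Q(x)=\tfrac12|x|^2-\operatorname{Re}V(x),\qquad U(x)=\int\log|x-a|\,d\rho.$$

By (4.6), the $C^1$ function $U-Q$ equals a constant $\ell$ on $D$. Outside $D$ it has Laplacian $-2$, and it is smooth up to the analytic boundary. Its second normal derivative there is $-2$. Hence $U-Q<\ell$ on $D'\setminus D$, for some compact neighbourhood $D'$ of $D$.

Maximize $|\Delta(a)|\,e^{-N\sum Q(a_i)}$ over $a_i\in D'$. Each $a_i$ then maximizes $g_i-Q$ on $D'$, where $g_i(x)=\frac1N\sum_{j\ne i}\log|x-a_j|$. The function $g_i-U$ is subharmonic outside $D$ and tends to $-\infty$ at infinity, so its maximum is attained on $D$. Adding $U-Q$ shows that $a_i\in D$. The maximum is therefore interior to $D'$, and $(a_i,\bar a_i)$ solves (1.3) exactly.

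For large $N$, Jensen's formula on the circle $|x-a_i|=N^{-1/2}$ gives $\log\big(N^{-1/2}/|a_i-a_j|\big)\le\frac12$. These saddle points are thus spread.

Finally, the conditions $U-Q=\ell$ on $D$ and $U-Q\le\ell$ on $D'$ characterize $d^2a/\pi$ on $D$ as the weighted equilibrium measure of $D'$. The empirical measures of the maximizers converge to that measure [18, Theorems I.3.3 and III.1.3]. The weight in [18] has exponent $N-1$ instead of $N$, which changes the maximum by a factor $e^{O(N)}$ and does not affect the proof. This completes the proof of (C).

## 5. Conclusion

We have seen that the large number of saddle points of (1.2) is not in itself an obstacle to solving the model. All the spread ones obey the loop equations, and at weak coupling those in a given bounded region have the same amplitudes. They even give the amplitudes with two boundary arcs, although the angular variables have been integrated out. The real ones always fail, by the positive last term of (2.2).

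The discs of section 4 also give a geometric meaning to the functional inversion of [1]. Property 3 implies that $\operatorname{Re}(b\,da)$ is closed, so the disc is an IR-manifold in the sense of Sjöstrand [19], and $\bar b=\nabla\phi(a)$ for a real function $\phi$. By properties 2 and 3, the Hessian of $\phi$ is positive definite. Exchanging $a$ and $b$ is the Legendre transformation of $\phi$, and on the boundary of the disc it becomes the inversion between $b(a)$ and $a(b)$.

It would be interesting to construct exact solutions of (1.3) near these discs in nonzero field, where the maximization used above is not available. One may also ask whether the ferromagnet has correct saddle points that reach outside its well.

## References

[1] P. Zinn-Justin, *The dilute Potts model on random surfaces*, J. Stat. Phys. 98 (2000), 245 (cond-mat/9903385).

[2] C. Itzykson and J.-B. Zuber, J. Math. Phys. 21 (1980), 411.

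[3] M. L. Mehta, Commun. Math. Phys. 79 (1981), 327.

[4] D. V. Boulatov and V. A. Kazakov, Phys. Lett. B186 (1987), 379.

[5] A. Guionnet, Commun. Math. Phys. 244 (2004), 527.

[6] M. Bousquet-Mélou and G. Schaeffer, *The degree distribution in bipartite planar maps: applications to the Ising model*, math/0211070.

[7] B. Eynard, *Counting Surfaces*, Birkhäuser (2016), chapter 8.

[8] M. Bousquet-Mélou, A. Carrance and B. Louf, *The Ising model on cubic maps: arbitrary genus*, arXiv:2504.00768; M. Duits, N. Hayford and S.-Y. Lee, *The Ising model coupled to 2D gravity: critical partition function*, arXiv:2606.27125.

[9] I. Kostov, I. Krichever, M. Mineev-Weinstein, P. Wiegmann and A. Zabrodin, *τ-function for analytic curves*, hep-th/0005259.

[10] V. A. Kazakov and A. Marshakov, J. Phys. A36 (2003), 3107.

[11] P. Elbau and G. Felder, Commun. Math. Phys. 259 (2005), 433.

[12] B. Gustafsson and M. Putinar, Ann. Scuola Norm. Sup. Pisa 26 (1998), 507.

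[13] M. Bertola and B. Eynard, J. Phys. A36 (2003), 7733.

[14] A. Guionnet and E. Maurel-Segala, ALEA 1 (2006), 241.

[15] A. Varchenko, Compositio Math. 97 (1995), 385.

[16] C. Hoppen, Y. Kohayakawa, C. G. Moreira, B. Ráth and R. M. Sampaio, J. Combin. Theory B103 (2013), 93.

[17] J.-M. Daul, V. A. Kazakov and I. Kostov, Nucl. Phys. B409 (1993), 311.

[18] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer (1997).

[19] J. Sjöstrand, *Singularités analytiques microlocales*, Astérisque 95 (1982).
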